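# A Polynomial Approximation Scheme for the Optimal Denoising of Self-Similar α-Stable Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a one-dimensional self-similar symmetric-α-stable (SαS) process with known parameters, observed in white Gaussian noise. Its order satisfies $\gamma>1/2$, and either $\gamma$ is an integer or $\gamma+1/\alpha$ is not. We construct a randomized denoiser whose mean averaged error is within a factor $1+\varepsilon$ of the smallest error that any estimator can achieve. It soft-thresholds the fine-scale wavelet coefficients and spends $O(\varepsilon^{-C})$ further real operations per unit length, where $C$ depends only on $\alpha$ and $\gamma$. The main tool concerns arbitrary independent variables in correlated Gaussian noise. For data drawn from this model, we bound the number of particles that a particle filter needs in terms of the dimension, the accuracy, and the mutual information between the past and the future of the noise alone. For sampled processes of fixed fractional order, this number is polynomial in the signal length, uniformly over all innovation laws and noise levels.**

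***Index Terms*— Sparse stochastic processes, α-stable processes, MMSE estimation, wavelets, particle filters, Toeplitz determinants.**

## I. Introduction

Fractional stable motions combine two features that are common in real signals: long memory and sparsity [2], [3]. They are obtained by integrating an α-stable white noise to a fractional order $\gamma$. For $\alpha=2$ they are Gaussian, and their best denoiser is linear. For $\alpha<2$ it is nonlinear, and for noninteger $\gamma$ there is no finite-dimensional Markov state to help compute it.

Pad, Alishahi, and Unser [1] determined the error made by denoising each wavelet coefficient of such a process separately, and they optimized the wavelet accordingly. They adopted this architecture because they regarded the use of all dependencies among the coefficients as computationally intractable outside the Gaussian case. This leaves open whether the true minimum mean-square error (MMSE) is within reach of an efficient algorithm.

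Positive answers are known for Markov models. Message passing gives the MMSE estimator of sampled Lévy and AR(1) processes [4], [5]. Gibbs samplers have been used to benchmark reconstruction methods for sparse Lévy processes [6]. For finite-alphabet models on amenable graphs with a little side information, El Alaoui and Montanari [7] showed that local estimators are asymptotically optimal. Their bound on the cost per site is exponential in the size of the neighborhood. We know of no earlier denoiser with a proven polynomial cost for approaching the optimal error when $\alpha<2$ and $\gamma$ is not an integer.

We construct such a denoiser (Theorem 3). The fine-scale wavelet coefficients are treated one at a time, as in [1]. The scaling coefficients are estimated jointly, in blocks, by a particle filter. Apart from the scalar thresholdings, the cost is linear in the duration of the signal and polynomial in $1/\varepsilon$, where $\varepsilon$ is the relative excess error.

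Two auxiliary theorems are needed. The first bounds the error of every estimator from below by an information rate. It relies on the relation between mutual information and MMSE [8] and, like [7], on the fact that little information crosses a boundary.

The second concerns the fully adapted particle filter [9], [10]. The cost of importance sampling is governed by a divergence between target and proposal [11], [12]. Golowich *et al.* [13] obtained guarantees for sequential Monte Carlo under the assumption that divergences of this kind are controlled. Our contribution is to bound these divergences, for every product prior, by a ratio of determinants of the noise covariance (Lemma 2). The Szegő and Fisher–Hartwig asymptotics then become complexity estimates.

Sections II and III fix the model and the problem. Sections IV and V contain the two auxiliary theorems, and Section VI the main result. Section VII treats sampled models. The auxiliary results are proved in the appendices.

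## II. Notations and Preliminaries

### A. Notations

Logarithms are natural, $\|\cdot\|$ is the Hilbert or operator norm, and $\nabla$ is the backward difference. We write $x_{\le k}=(x_1,\dots,x_k)$, and similarly $x_{<k}$ and $x_{>k}$. The letters $C,c$ denote positive constants that depend only on $\alpha,\gamma$ and may change from line to line.

### B. Self-Similar SαS Processes

For the continuous-time model we assume that

$$0<\alpha\le2,\qquad \gamma>\tfrac12,\qquad \gamma\in\mathbb N\ \text{ or }\ \gamma+\tfrac1\alpha\notin\mathbb N. \tag{1}$$

Put $m=\lfloor\gamma+1/\alpha\rfloor$, $\beta=\gamma-1/2+1/\alpha$, and $\kappa=1/(2\beta)$. Since $\alpha\beta>1$, we can fix exponents

$$1/\beta<p_1<p_2<p_3<\alpha .$$

The *size* of a random vector $X$ is the quasi-norm $(\mathbb E\|X\|^{p_3})^{1/p_3}$.

Let $w$ be the white noise with $\mathbb E\,\mathrm e^{\mathrm j\langle w,f\rangle}=\exp(-a^\alpha\|f\|_\alpha^\alpha)$. For a kernel $f$ with values in a separable Hilbert space,

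$$\operatorname{size}\Big(\int f(r)\,w(\mathrm dr)\Big)\le Ca\Big(\int\|f(r)\|^\alpha\mathrm dr\Big)^{1/\alpha}. \tag{2}$$

To see this, write $\|X\|^{p_3}=C\,\mathbb E_G|\langle G,X\rangle|^{p_3}$ with $G$ standard Gaussian, average over $w$, and apply Jensen's inequality in $G$.

With $\rho(t)=t_+^{\gamma-1}/\Gamma(\gamma)$, the process of [1] is

$$s(t)=\int\Big(\rho(t-r)-\sum_{l<m}\frac{t^l}{l!}\rho^{(l)}(-r)\Big)w(\mathrm dr), \tag{3}$$

where derivatives are taken pointwise away from 0. Under (1), its paths are locally square-integrable and integration in $t$ commutes with the stable integral [2, Ch. 11]. We also use the process started at rest,

$$s_0(t)=\int_0^\infty\rho(t-r)\,w(\mathrm dr).$$

For $t\ge0$, the difference $s(t)-s_0(t)$ depends only on $w|_{(-\infty,0)}$. For both processes, the unitary dilation $f\mapsto\Delta^{1/2}f(\Delta\,\cdot)$ changes $a$ into $a\Delta^\beta$.

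We fix a Daubechies pair $(\varphi,\psi)$ with $m$ vanishing moments [14], with $\int\varphi=1$ and $\operatorname{supp}\varphi\subset[-\ell_\varphi,0]$. Let $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$. The function $\int\rho(t-r)\psi(t)\mathrm dt$ is $O((1+|r|)^{\gamma-1-m})$, so it belongs to $L_\alpha$. As in [1, Eq. (42)], it follows that

$$\operatorname{size}\langle s,\psi_{jk}\rangle,\ \operatorname{size}\langle s_0,\psi_{jk}\rangle\le Ca2^{-j\beta}. \tag{4}$$

### C. The Gaussian Channel

Let $X$ be a random element of $\mathbb R^n$ or $L_2([0,T])$, and let $z$ be an independent standard white Gaussian noise. We write $I(X,\tau)=I(X;\sqrt\tau X+z)$. The least mean-square error in estimating $X$ from $\sqrt\tau X+z$ is $\operatorname{mmse}(X,\tau)$. It is nonincreasing in $\tau$.

**Lemma 1.** *The following hold without any second-moment assumption.*

1. $I(X,\tau)=\frac12\int_0^\tau\operatorname{mmse}(X,v)\,\mathrm dv$ *in* $[0,\infty]$.
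2. $I(X,\tau)$ *is at most the sum of the same quantities for the components of $X$ in any orthogonal decomposition.*
3. *For arbitrarily dependent $X,X'$ and $0<\delta<1$,*
$$I(X+X',\tau)\le I\big(X,\tau/(1-\delta)\big)+I(X',\tau/\delta).$$
4. *Let $X$ be a scalar of size at most $b$. The error $Q$ made by soft-thresholding $X+z$ at $2\sqrt{\log^+(1/b)}$ satisfies $\mathbb E|Q|^k\le C_kb^{p_2}$ for every real $k\ge2$. Moreover, $I(X,\tau)\le C(\tau b^2)^{p_2/2}$.*

These are variants of known facts [8], [15]. Appendix A gives the proofs.

## III. Problem Formulation

We observe $y=s+\sigma z$ on $\mathbb R$, with $\alpha,\gamma,a,\sigma$ known. An estimator $\hat s$ is any measurable function of the whole observation and of independent random numbers. Its mean averaged estimation error and the Bayes risk are

$$\operatorname{MAEE}(\hat s)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(s-\hat s)^2\,\mathrm dt,\qquad R=\inf_{\hat s}\operatorname{MAEE}(\hat s). \tag{5}$$

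The average in [1] is over $[-T,T]$. Our upper bounds hold for either convention.

Let $t_0=(\sigma/a)^{1/\beta}$. Dividing by $\sigma$ and dilating by $t_0$ reduces the problem to $a=\sigma=1$, and every MAEE is multiplied by the same factor. We use this normalization unless stated otherwise.

The input of a denoiser consists of the scaling and wavelet coefficients of $y$. We count arithmetic operations, comparisons, elementary functions, and draws of uniform or Gaussian numbers at unit cost. A table of polynomially many values of the standard SαS distribution function, independent of the data, is assumed available. A continuous-time signal has infinitely many fine-scale coefficients. Each of these receives one scalar thresholding, which is not included in the count.

## IV. A Lower Bound for All Estimators

Let $J(T)=I(s_0|_{[0,T]},1)$. This function is nondecreasing, and self-similarity gives

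$$I(s_0|_{[0,T]},\tau)=J(T\tau^\kappa). \tag{6}$$

**Theorem 1.** *Under (1), the limit*

$$F=\lim_{T\to\infty}\frac{J(T)}T=\sup_{T>0}\frac{J(T)}T$$

*exists and lies in $(0,\infty)$. Every estimator satisfies $\operatorname{MAEE}(\hat s)\ge F/\beta$, even with $\liminf$ in place of $\limsup$ in (5).*

See Appendix B for the proof. Section VI will show that $R=F/\beta$.

## V. Independent Variables in Correlated Gaussian Noise

Consider the model

$$u=x+\xi\in\mathbb R^n. \tag{7}$$

The $x_k$ are independent with arbitrary laws $\nu_k$. The noise $\xi\sim\mathcal N(0,\Sigma)$ is independent of $x$, and $\Sigma\succ0$. Let $\Sigma_{\le k}$ and $\Sigma_{>k}$ be the covariances of $\xi_{\le k}$ and $\xi_{>k}$. We define the *cut information*

$$\mathcal E(\Sigma)=\max_k I(\xi_{\le k};\xi_{>k})=\max_k\frac12\log\frac{\det\Sigma_{\le k}\,\det\Sigma_{>k}}{\det\Sigma}. \tag{8}$$

Let $\mu_k(\xi_{<k})$ and $v_k$ be the mean and variance of $\xi_k$ given $\xi_{<k}$. For a path $X\in\mathbb R^{k-1}$, define the finite measure on $\mathbb R$

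$$\mathcal K_k(X,\mathrm dx')=\mathcal N\big(u_k-x';\ \mu_k(u_{<k}-X),\ v_k\big)\,\nu_k(\mathrm dx'),$$

where $\mathcal N(\cdot\,;\mu,v)$ is the Gaussian density. A *scalar update* consists of computing the mass of such a measure and sampling from its normalization. The following algorithm is standard [9], [10].

> **Algorithm 1 (Particle filter).** Start with $N$ empty paths. For $k=1,\dots,n$, create $N$ new paths independently, each as follows.
> 1. Choose a current path $X$ with probability proportional to $\mathcal K_k(X,\mathbb R)$.
> 2. Append a draw from $\mathcal K_k(X,\cdot)/\mathcal K_k(X,\mathbb R)$.
>
> Return the final paths $X^1,\dots,X^N$.

It takes $O(Nn)$ scalar updates and $O(n^3+Nn(n+\log N))$ other operations.

At step $k$, the particles approximate the law $\pi_k$ of $x_{\le k}$ given $u_{\le k}$. The later observations reweight this law by

$$H_k(X)=\frac{p(u_{>k}\mid x_{\le k}=X,\ u_{\le k})}{p(u_{>k}\mid u_{\le k})},\qquad H_0=H_n=1.$$

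The filter fails if this weight concentrates on paths that it has discarded. However, the past acts on the future observations only through $\mathbb E[\xi_{>k}\mid\xi_{\le k}]$. The posterior of this vector may be very complicated, but its average over the data is exactly Gaussian. Concavity then gives the central estimate of the paper.

**Lemma 2.** *For all priors, all $k$, and $0<\lambda<1$,*

$$\mathbb E\,\pi_k\big(H_k^{1+\lambda}\big)\le\exp\Big(\frac{\lambda}{1-\lambda}\,\mathcal E(\Sigma)\Big). \tag{9}$$

**Theorem 2.** *Let $u$ follow (7), let $0<\varepsilon<1$, and let $E>0$ satisfy $E\ge\mathcal E(\Sigma)$. Suppose that*

$$\log N\ge\Big(\sqrt E+\sqrt{\log(256n/\varepsilon^2)}\Big)^2. \tag{10}$$

*Then every measurable $f$ with $|f|\le1$ satisfies*

$$\mathbb E\,\Big|\frac1N\sum_{i=1}^Nf(X^i,u)-\mathbb E[f(x,u)\mid u]\Big|\le\varepsilon. \tag{11}$$

*In particular, the mean total-variation distance between the law of $X^1$ given $u$ and the posterior is at most $\varepsilon$.*

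No moment, smoothness, mixing, or signal-to-noise condition is imposed. When $\mathcal E(\Sigma)$ is much larger than $\log(n/\varepsilon)$, the leading term of (10) is optimal for this algorithm.

**Proposition 1.** *For every $\Sigma\succ0$ there are priors and a function $f$ with $|f|\le1$ such that the left side of (11) is at least $1/2$ whenever $N\le\frac14\exp\big(\mathcal E(\Sigma)-4\sqrt{\mathcal E(\Sigma)}\big)$.*

These three statements are proved in Appendix C.

To apply them to fractional operators, define causal sequences $d$ and $h$ by

$$\sum_{k\ge0}d_kv^k=(1-v)^\gamma,\qquad\sum_{k\ge0}h_kv^k=(1-v)^{-\gamma}.$$

Let $D_0=(d_{i-k})_{1\le i,k\le n}$. Then $\det D_0=1$, $D_0^{-1}=(h_{i-k})$, and $\|D_0^{-1}\|\le Cn^\gamma$. Let $\mathsf T_n$ be the $n\times n$ Toeplitz matrix with symbol $|1-\mathrm e^{\mathrm j\omega}|^{2\gamma}$. Its entries are $\sum_{k\in\mathbb Z}d_{i-k}d_{i'-k}$. The pure Fisher–Hartwig formula of Böttcher and Silbermann [16] implies that, for every $\gamma>0$,

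$$\log\det\mathsf T_n=\gamma^2\log n+O_\gamma(1). \tag{12}$$

## VI. Approaching the Bayes Risk at Polynomial Cost

**Theorem 3.** *Assume (1), let $a,\sigma>0$, and let $0<\varepsilon<1$. There is an explicit randomized denoiser $\hat s$ with*

$$\operatorname{MAEE}(\hat s)\le(1+\varepsilon)R .$$

*In the cost model of Section III, it processes an interval of length $T$ with one soft thresholding per fine-scale wavelet coefficient and at most $C\varepsilon^{-C}(1+T/t_0)$ other operations. Moreover, $R=\sigma^2F/(\beta t_0)$, with $F$ as in Theorem 1.*

It suffices to take $a=\sigma=1$ and to obtain $\operatorname{MAEE}(\hat s)\le F/\beta+C\varepsilon$ for all small $\varepsilon$.

### A. The Denoiser

Draw $L$ once, uniformly from $[\varepsilon^{-3},\varepsilon^{-4}]$. Let $n$ be the least power of two above $\varepsilon^{-c_*}$, where $c_*\ge4$ will be chosen last. We call a quantity *negligible* if it is at most $CL^Cn^{-c}$, with constants independent of $c_*$.

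Dilate the observation by $L/n$. The noise remains standard, and now $a=(L/n)^\beta\le1$. Write

$$y_i=\langle y,\varphi(\cdot-i)\rangle=s_i+z_i .$$

Split the indices into blocks of length $n$, each corresponding to a duration $L$ of the original signal. We describe the block $\{1,\dots,n\}$ and write $\mathbf z=(z_1,\dots,z_n)$. The other blocks are treated by translation.

Set

$$\bar\gamma=\min(\gamma-\tfrac12,\tfrac12),\qquad\theta=\frac{\bar\gamma}{2\beta},\qquad n'=\lceil n^{1+\theta}\rceil,\qquad W=\{-n'+1,\dots,n\}.$$

Let $D=(d_{i-k})_{1\le i\le n,\,k\in W}$. Its last $n$ columns form $D_0$, so

$$D_0D_0^{\mathsf T}\preceq DD^{\mathsf T}\preceq\mathsf T_n .$$

For constants $q,c_2$ supplied by Lemma 3 below, let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the polynomials of degree less than $q$. Put

$$\Sigma=\mathsf T_n+n^{2c_2}\,\Pi .$$

Let $y^\circ\in\mathbb R^W$ be $(y_i)_{i\in W}$ minus the polynomial of degree less than $m$ that interpolates the data at the $m$ indices just before $W$. The denoiser generates an artificial noise $\zeta\sim\mathcal N(0,\Sigma-DD^{\mathsf T})$ and forms

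$$u=Dy^\circ+\zeta. \tag{13}$$

The filter $D$ approximately recovers the innovations. The purpose of $\zeta$ is to hide the smooth contribution of the remote past.

Finally, let $w_j=w((j-1,j])$. Let $x_j$ be $a$ times the point of $n^{-c_1}\mathbb Z\cap[-n^{c_1},n^{c_1}]$ nearest to $w_j/a$, and let $x=(x_1,\dots,x_n)$. The $x_j$ are independent, and their common law $\nu$ has polynomially many atoms.

**Lemma 3.** *There are constants $c_1,c_2,q$, depending only on $\alpha,\gamma$, for which the following hold uniformly over the blocks.*

1. *A pilot estimate $\mathbf z^{\rm p}$ can be computed from $y_1,\dots,y_n$ in $O(n^3)$ operations, with $\mathbb E\|\mathbf z-\mathbf z^{\rm p}\|^{2p_2/p_1}\le CL^C$.*
2. *We have $u=x+Dz^*+\zeta^*$, where $\|z^*-z_W\|$ is negligible outside an event of negligible probability. The laws of $(x,z^*,\zeta^*)$ and $(x,z_W,\zeta)$ are at negligible total-variation distance.*
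3. *For $\frac12\le\tau\le1$, up to negligible additive terms,*
$$J\Big(L\big(1-\tfrac{\ell_\varphi}n\big)\big(\tau(1-\varepsilon^2)\big)^\kappa\Big)\le I(D_0^{-1}x,\tau)\le J\Big(L\big(\tfrac{\tau}{1-\varepsilon^2}\big)^\kappa\Big).$$

Appendix D contains the proof. The denoiser uses one more constant $c_0>0$, fixed below.

> **Algorithm 2 (Denoiser).** Soft-threshold each $\langle y,\psi_{jk}\rangle$ with $j\ge0$, as prescribed by (4) and Lemma 1. Then, on each block:
> 1. Form $u$ by (13).
> 2. Run Algorithm 1 with prior $\nu$, covariance $\Sigma$, and the number of particles that (10) requires for accuracy $n^{-4}$.
> 3. Clip the entries of each vector $D_0^{\mathsf T}\Sigma^{-1}(u-X^i)$ to $[-n,n]$. Average over $i$ to obtain $\hat{\mathbf z}$.
> 4. Project $\hat{\mathbf z}$ onto the ball of radius $n^{c_0}$ about $\mathbf z^{\rm p}$ to obtain $\tilde{\mathbf z}$.
> 5. Estimate $s_i$ by $y_i-\tilde z_i$.

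### B. Proof of Theorem 3

*Cost.* We have $\mathsf T_n\succeq cn^{-2\gamma}\mathrm{Id}$, and $\Sigma-\mathsf T_n$ has rank at most $q$ and norm $n^{2c_2}$. By (12), every contiguous principal submatrix of $\Sigma$ has log-determinant at most

$$\gamma^2\log n+C+q\log(1+Cn^{2c_2+2\gamma}).$$

Also, $\det\Sigma\ge\det(D_0D_0^{\mathsf T})=1$. Therefore

$$\log\det\Sigma\le C\log n,\qquad\mathcal E(\Sigma)\le C\log n. \tag{14}$$

Thus $N\le n^C$. Each scalar update is a sum over the atoms of $\nu$, so a block costs at most $n^C$ operations. This gives the stated count once $c_*$ is fixed.

*Error in the ideal model.* Suppose first that $u=x+\xi$ with $\xi=Dz_W+\zeta$. This is exactly model (7). We have $\mathbb E[\mathbf z\mid\xi]=D_0^{\mathsf T}\Sigma^{-1}\xi$, and hence the orthogonal decomposition

$$\mathbf z-\mathbb E[\mathbf z\mid u]=\big(\mathbf z-D_0^{\mathsf T}\Sigma^{-1}\xi\big)+D_0^{\mathsf T}\Sigma^{-1}\big(\xi-\mathbb E[\xi\mid u]\big).$$

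The eigenvalues of $D_0^{\mathsf T}\Sigma^{-1}D_0$ lie in $(0,1]$. Since $1-v\le-\log v$, the first term has mean square

$$\operatorname{tr}(\mathrm{Id}-D_0^{\mathsf T}\Sigma^{-1}D_0)\le\log\det\Sigma .$$

The second has mean square at most $\operatorname{mmse}(\Sigma^{-1/2}x,1)$, because $\|D_0^{\mathsf T}\Sigma^{-1/2}\|\le1$.

The entries of $D_0^{\mathsf T}\Sigma^{-1}\xi$ are centered Gaussians of variance at most 1. Clipping them at $n$ therefore changes $\mathbb E[\mathbf z\mid u]$ by at most $n\mathrm e^{-n^2/2}$ in mean square. Theorem 2, applied to each clipped entry divided by $n$, then gives $\mathbb E\|\hat{\mathbf z}-\mathbb E[\mathbf z\mid u]\|^2\le C/n$. By orthogonality,

$$\mathbb E_{\rm ideal}\|\mathbf z-\hat{\mathbf z}\|^2\le\operatorname{mmse}(\Sigma^{-1/2}x,1)+C\log n. \tag{15}$$

*Comparison of informations.* Write $\xi=D_0\mathbf z+\xi'$, where $\xi'$ is independent of $\mathbf z$. Revealing $\xi'$ turns $\sqrt\tau x+\xi$ into $\sqrt\tau x+D_0\mathbf z$. The information gained about $x$ is

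$$I(x;\xi'\mid\sqrt\tau x+\xi)\le I(\xi';x,\xi)=\tfrac12\log\det\Sigma .$$

Consequently,

$$0\le I(D_0^{-1}x,\tau)-I(\Sigma^{-1/2}x,\tau)\le C\log n. \tag{16}$$

Lemma 1 and the monotonicity of the MMSE give

$$\operatorname{mmse}(\Sigma^{-1/2}x,1)\le\frac2\varepsilon\Big[I(\Sigma^{-1/2}x,1)-I(\Sigma^{-1/2}x,1-\varepsilon)\Big].$$

Combining this with (15), (16), and Part 3 of Lemma 3, we obtain

$$\mathbb E_{\rm ideal}\|\mathbf z-\hat{\mathbf z}\|^2\le\frac2\varepsilon\big[J(\eta_+L)-J(\eta_-L)\big]+\frac{C\log n}\varepsilon+\text{negligible}. \tag{17}$$

Here

$$\eta_+=(1-\varepsilon^2)^{-\kappa},\qquad\eta_-=(1-\ell_\varphi/n)\big((1-\varepsilon)(1-\varepsilon^2)\big)^\kappa .$$

These numbers do not depend on $L$, and $\eta_+-\eta_-=\kappa\varepsilon+O(\varepsilon^2)$.

*Return to the actual data.* Let $Q=\mathbf z-\mathbf z^{\rm p}$. If $\|Q\|\le n^{c_0}$, the ball in Step 4 contains $\mathbf z$, so the projection cannot increase the error. Otherwise the final error is at most $2\|Q\|$. Hence

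$$\mathbb E\|\mathbf z-\tilde{\mathbf z}\|^2\le\mathbb E\min\big(\|\mathbf z-\hat{\mathbf z}\|,2n^{c_0}\big)^2+4\,\mathbb E\big[\|Q\|^2\mathbf 1_{\|Q\|>n^{c_0}}\big].$$

The last term is negligible for every fixed $c_0>0$, by Part 1 of Lemma 3 and $p_2>p_1$.

In the first term, replace $\mathbf z$ by the last $n$ entries of $z^*$, and then replace the law of $(x,z^*,\zeta^*)$ by that of $(x,z_W,\zeta)$. By Part 2, the two replacements cost at most $n^{2c_0}$ times a negligible quantity. We fix $c_0$ small enough for this product to be negligible. Thus the right side of (17) also bounds $\mathbb E\|\mathbf z-\tilde{\mathbf z}\|^2$, which is the total error on the scaling coefficients of a block.

By (4) and Lemma 1, the wavelet coefficients contribute at most

$$Cn\sum_{j\ge0}2^j(a2^{-j\beta})^{p_2}\le CL^{\beta p_2}n^{1-\beta p_2} \tag{18}$$

per block. This is negligible because $\beta p_2>1$. We now choose $c_*$ so that all the negligible terms are at most 1 for small $\varepsilon$.

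*Averaging over $L$.* The error energy on an interval is at most the sum of the squared coefficient errors over the basis functions that meet it. Each block has duration $L$, so

$$\operatorname{MAEE}(\hat s)\le\frac2\varepsilon\,\mathbb E_L\frac{J(\eta_+L)-J(\eta_-L)}L+C\varepsilon^2\log\frac1\varepsilon .$$

The integrand is nonnegative. With $L_1=\varepsilon^{-4}$, the bound $J(T)\le FT$ gives

$$\int_0^{L_1}\frac{J(\eta_+L)-J(\eta_-L)}L\,\mathrm dL=\int_{\eta_-L_1}^{\eta_+L_1}\frac{J(T)}T\,\mathrm dT\le F(\eta_+-\eta_-)L_1 .$$

The density of $L$ is $1/((1-\varepsilon)L_1)$. Therefore

$$\operatorname{MAEE}(\hat s)\le2\kappa F+C\varepsilon=F/\beta+C\varepsilon .$$

Together with Theorem 1, this shows that $R=F/\beta>0$. Replacing $\varepsilon$ by a constant multiple of itself finishes the proof. ∎

*Remark 1.* For $\alpha<2$, joint processing is necessary. For any bounded, compactly supported wavelet pair with $m$ vanishing moments, the optimal coefficient-wise error [1, Eq. (56)] is strictly larger than $R$.

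Indeed, choose two coefficients $X_1,X_2$ whose kernels in $w$ overlap. They are dependent [2, Th. 3.5.3], and so are their noisy versions $Y_1,Y_2$. Stein's formula reads $\mathbb E[X_1\mid Y_1,Y_2]=Y_1+\partial_1\log p(Y_1,Y_2)$. If this were a function of $Y_1$ alone, the density $p$ would factorize. Thus using $Y_2$ strictly lowers the error on $X_1$. Doing so periodically lowers the MAEE by a fixed amount.

## VII. Sampled Models with General Innovations

Theorem 2 also applies directly to $y=Ax+\sigma z$, where $A$ has full column rank and $x\in\mathbb R^n$ has independent entries. The statistic $u=(A^{\mathsf T}A)^{-1}A^{\mathsf T}y$ is sufficient and follows (7) with $\Sigma=\sigma^2(A^{\mathsf T}A)^{-1}$. Jacobi's identity for complementary minors gives $\mathcal E(\Sigma)=\mathcal E(A^{\mathsf T}A)$, which does not depend on $\sigma$.

**Corollary 1.** *The conclusion of Theorem 2 holds with the following values of $E$ in (10), or with any positive number if the value is zero.*

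1. *Fractional integration. If $A=D_0^{-1}$ with $\gamma>0$, take $E=\frac{\gamma^2}2\log n+C_\gamma$, for all priors and all $\sigma>0$.*
2. *Deconvolution. If $A^{\mathsf T}A$ is Toeplitz with symbol $\exp\sum_kb_k\mathrm e^{\mathrm jk\omega}$, take $E=\frac12\sum_{k\ge1}k|b_k|^2$ whenever this is finite, for all priors and all $\sigma>0$.*
3. *Stable innovations. If $A=D_0^{-1}$ with $\gamma>0$ and the $x_k$ are SαS with dispersion $a^\alpha$, take*
$$E=\frac{\sigma^2\,\Gamma(1+2/\alpha)}{4a^2}\sum_{k\ge1}kd_k^2<\infty .$$

*In cases 2 and 3, with the model parameters fixed, $N=(n/\varepsilon^2)^{1+o(1)}$ particles suffice.*

*Proof.* In case 1, we may take $\Sigma=D_0D_0^{\mathsf T}$. Then $\det\Sigma=\det\Sigma_{\le k}=1$ and $\Sigma_{>k}\preceq\mathsf T_{n-k}$, so (12) applies.

In case 2, let $\delta_k$ be the Toeplitz determinant of order $k$ divided by $\mathrm e^{kb_0}$. The strong Szegő theorem states that $\delta_k$ increases to $\exp\sum_{l\ge1}l|b_l|^2$ [17, Ch. 6]. Hence $\delta_k\delta_{n-k}/\delta_n\le\mathrm e^{2E}$.

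Case 3 is proved at the end of Appendix C. ∎

## VIII. Summary and Conclusion

Under (1), the Bayes risk of a self-similar SαS process can be approached to any relative accuracy. Beyond scalar thresholding, the cost per unit length is polynomial in the inverse accuracy. After whitening, the innovations are independent and all the memory lies in a Gaussian noise. The past and future of that noise share only logarithmically many nats, and this limits the number of hypotheses that a sequential estimator must retain.

The guarantees are averages over data drawn from the model. The exponent in Theorem 3 is large and has not been optimized, whereas the particle counts in Corollary 1 are explicit. The results are one-dimensional. For images, the cut information should grow with the length of the cut, and the existence of a polynomial scheme remains open.

## Appendix A: Proof of Lemma 1

1) For bounded $X$, this is the identity of [8]. In general, let $X^{(k)}$ be $X$ conditioned on $A_k=\{\|X\|\le k\}$. Then

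$$\mathbb P(A_k)\operatorname{mmse}(X^{(k)},v)=\inf_f\mathbb E\big[\|X-f(\sqrt vX+z)\|^2\mathbf 1_{A_k}\big]$$

is nondecreasing in $k$. Its limit is $\operatorname{mmse}(X,v)$, as one sees by writing a posterior variance as half the mean squared distance between two independent posterior samples. Also, $\mathbb P(A_k)I(X^{(k)},\tau)\le I(X,\tau)$. With the lower semicontinuity of mutual information, this gives $\mathbb P(A_k)I(X^{(k)},\tau)\to I(X,\tau)$. Monotone convergence proves the identity.

2) The components pass through independent channels.

3) The sum of $X+\sqrt{(1-\delta)/\tau}\,z_1$ and $X'+\sqrt{\delta/\tau}\,z_2$ is an observation of $X+X'$ with noise variance $1/\tau$. Apply data processing and Part 2.

4) Soft thresholding at $\vartheta$ satisfies $|Q|\le\min(|X|,2\vartheta)+(|z|-\vartheta)_+$. For $b\le1$, it follows that

$$\mathbb E|Q|^k\le C_k\big(\vartheta^{k-p_3}b^{p_3}+\mathrm e^{-\vartheta^2/2}\big)\le C_kb^{p_2}.$$

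For $b>1$ we have $Q=z$, and the bound is immediate. Applying it to $\sqrt vX$ gives $\operatorname{mmse}(X,v)\le Cb^{p_2}v^{p_2/2-1}$. Now integrate, using Part 1. ∎

## Appendix B: Proof of Theorem 1

Let $y_0=s_0+z$, so that $J(T)=I(w;y_0|_{[0,T]})$. Given $w|_{[0,T]}$, we can subtract its contribution from $y_0$. What remains is pure noise on $[0,T]$, followed by an independent copy of $y_0$. The chain rule gives

$$J(T+T')=I\big(w|_{[0,T]};\,y_0|_{[0,T+T']}\big)+J(T')\ge J(T)+J(T'). \tag{19}$$

By Fekete's lemma, $J(T)/T$ converges to its supremum $F\ge J(1)>0$.

To see that $F$ is finite, let $T\ge1$ and start the wavelet expansion at the level $j_0$ with $T\le2^{-j_0}<2T$. The restriction $y_0|_{[0,T]}$ is determined by the coefficients whose basis functions meet $[0,T]$. There are $O(1)$ such scaling functions, and their signal coefficients have size $O(T^\beta)$. There are $O(T2^j)$ such wavelets at each level $j\ge j_0$.

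Fix $0<p_0<1/\beta$. The proof of Part 4 of Lemma 1 works equally with $p_0$ in place of $p_2$. With (4), it yields

$$J(T)\le CT^{\beta p_0}+CT\sum_{j\in\mathbb Z}2^j\min(2^{-j\beta p_0},2^{-j\beta p_2})\le CT .$$

Next, iterating (19) gives

$$J(KT)=\sum_{k=1}^KI\big(w|_{[0,T]};\,y_0|_{[0,kT]}\big).$$

The summands increase with $k$. Dividing by $K$ and letting $K\to\infty$, we find

$$I\big(w|_{[0,T]};\,y_0|_{[0,\infty)}\big)=FT. \tag{20}$$

Now give an arbitrary estimator both $w$ and $z$ on $(-\infty,0)$. Its task on $[0,T]$ becomes that of estimating $X=s_0|_{[0,T]}$ from $Y_1$ and $V=y_0|_{(T,\infty)}$, where $Y_\tau=\sqrt\tau X+z|_{[0,T]}$. Let $M_T$ be the least error in this task. For $\tau>1$, Lemma 1 applied conditionally on $V$, together with (6) and (20), gives

$$\frac{\tau-1}2M_T\ge I(X;Y_\tau,V)-I(X;Y_1,V)\ge J(T\tau^\kappa)-FT .$$

Thus $\liminf_{T\to\infty}M_T/T\ge2F(\tau^\kappa-1)/(\tau-1)$. Letting $\tau\downarrow1$ gives $2\kappa F=F/\beta$. ∎

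## Appendix C: Analysis of the Particle Filter

*Proof of Lemma 2.* Fix $1\le k<n$. Let $U=\mathbb E[\xi_{>k}\mid\xi_{\le k}]$. Denote the covariance of $U$ by $P$ and that of $\xi_{>k}-U$ by $S$. Then

$$u_{>k}=U+(x_{>k}+\xi_{>k}-U).$$

The vector $U$ is a function of $(x_{\le k},u_{\le k})$, and the term in parentheses is independent of this pair. Let $\phi$ be the density of that term, and let $\mathbb E'$ denote expectation given $u_{\le k}$. By the definition of $H_k$,

$$\mathbb E\,\pi_k(H_k^{1+\lambda})=\mathbb E\int\frac{\mathbb E'\phi(v-U)^{1+\lambda}}{\big(\mathbb E'\phi(v-U)\big)^\lambda}\,\mathrm dv .$$

Put $r=1/(1-\lambda)$. Hölder's inequality gives $\mathbb E'\phi^{1+\lambda}\le(\mathbb E'\phi)^\lambda(\mathbb E'\phi^r)^{1/r}$. By Jensen's inequality in $u_{\le k}$,

$$\mathbb E\,\pi_k(H_k^{1+\lambda})\le\Phi(\phi):=\int\big(\mathbb E\,\phi(v-U)^r\big)^{1/r}\mathrm dv .$$

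This is the integral that defines Sibson's information of order $r$ [18]. It involves only the unconditional law $\mathcal N(0,P)$ of $U$.

The functional $\Phi$ is translation-invariant, and it is convex by Minkowski's inequality. Since $\phi$ is a mixture of translates of the density $\phi_S$ of $\mathcal N(0,S)$, we have $\Phi(\phi)\le\Phi(\phi_S)$. The function $\phi_S^r$ is a multiple of $\phi_{S/r}$, and averaging over $U$ replaces $S/r$ by $S/r+P$. Evaluating the Gaussian integral gives

$$\Phi(\phi_S)=\det(\mathrm{Id}+rS^{-1}P)^{\lambda/2}\le\det(\mathrm{Id}+S^{-1}P)^{\lambda r/2}. \tag{21}$$

Finally, $S+P=\Sigma_{>k}$ and $\det S=\det\Sigma/\det\Sigma_{\le k}$. The last determinant in (21) is therefore at most $\mathrm e^{2\mathcal E(\Sigma)}$. ∎

*Proof of Theorem 2.* We use a stopped version of the usual martingale decomposition of a particle system [19]. Let $\pi_k^N$ be the empirical law of generation $k$, and let $\hat\pi_k$ be the mixture from which this generation is drawn. Write

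$$\mathcal K_kG(X)=\int G(X,x')\,\mathcal K_k(X,\mathrm dx'),\qquad Z_k=\prod_{l\le k}\frac{\pi^N_{l-1}(\mathcal K_l1)}{p(u_l\mid u_{<l})}.$$

Then

$$Z_k\hat\pi_k(G)=Z_{k-1}\frac{\pi_{k-1}^N(\mathcal K_kG)}{p(u_k\mid u_{<k})},\qquad\pi_k(G)=\frac{\pi_{k-1}(\mathcal K_kG)}{p(u_k\mid u_{<k})}. \tag{22}$$

By induction, $\mathbb E[Z_k\hat\pi_k(G)\mid u]=\pi_k(G)$ for every $G\ge0$, which may depend on $u$.

Let $f_k(X)=\mathbb E[f(x,u)\mid x_{\le k}=X,u]$ and $M_k=Z_k\pi_k^N(H_kf_k)$. Thus $M_0=\pi_n(f)$ and $M_n=Z_n\pi_n^N(f)$. Bayes' rule gives $H_{k-1}f_{k-1}=\mathcal K_k(H_kf_k)/p(u_k\mid u_{<k})$. By (22),

$$M_{k-1}=Z_k\hat\pi_k(H_kf_k),\qquad M_k-M_{k-1}=Z_k(\pi_k^N-\hat\pi_k)(H_kf_k). \tag{23}$$

Let $k_*$ be the first $k$ with $Z_k>2$, or $n+1$ if there is none. Put $M^f=M_{k_*-1}$. The event $\{k<k_*\}$ is known before generation $k$ is drawn. Hence, given $u$, the difference $M^f-M_0$ is a sum of martingale differences, one for each particle.

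The von Bahr–Esseen inequality [20] states that martingale differences satisfy $\mathbb E|\sum_i\Delta_i|^p\le2\sum_i\mathbb E|\Delta_i|^p$ for $1\le p\le2$. With $p=1+\lambda$ and Lemma 2, it gives

$$\begin{aligned}\mathbb E|M^f-\pi_n(f)|^p&\le2^{1+p}N^{-\lambda}\sum_{k=1}^n\mathbb E\big[\mathbf 1_{k<k_*}Z_k^p\,\hat\pi_k(H_k^p)\big]\\&\le16N^{-\lambda}\sum_{k=1}^n\mathbb E\,\pi_k(H_k^p)\le\delta:=16nN^{-\lambda}\mathrm e^{\lambda E/(1-\lambda)}.\end{aligned} \tag{24}$$

We next bound the probability of stopping. Take $f=1$, and let $\mathcal F_k$ be generated by $u_{\le k}$ and the generations before $k$. The event $\{k_*=k\}$ belongs to $\mathcal F_k$, and on it $M^1=Z_k\hat\pi_k(H_k)$ by (23). Given $\mathcal F_k$, the vector $u_{>k}$ has density $p(\cdot\mid u_{\le k})$, under which each $H_k(X)$ has mean 1. Thus $\mathbb E[M^1\mid\mathcal F_k]=Z_k>2$ on this event. Conditional Jensen and summation over $k$ give

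$$\mathbb P(k_*\le n)\le\mathbb E|M^1-1|^p\le\delta .$$

On $\{k_*>n\}$,

$$\pi_n^N(f)-\pi_n(f)=\big(M^f-\pi_n(f)\big)-\pi_n^N(f)\,(M^1-1).$$

If $\delta\le1$, the left side of (11) is therefore at most $2\delta+2\delta^{1/p}\le4\sqrt\delta$.

Let $\ell=\log(256n/\varepsilon^2)$ and $\lambda=\sqrt\ell/(\sqrt\ell+\sqrt E)$. Condition (10) reads $\log N\ge\ell/\lambda+E/(1-\lambda)$. It gives $\delta\le\varepsilon^2/16$, as required. ∎

*Proof of Proposition 1.* Let $k$ attain the maximum $\mathcal E$ in (8). We may assume $\mathcal E>0$. Take $\nu_l=\mathcal N(0,v)$ for $l\le k$ and $\nu_l=\delta_0$ for $l>k$.

Let $\iota$ be the information density of $(\xi_{\le k},\xi_{>k})$. In terms of their canonical correlations $\varrho_i$, its mean is $\mathcal E=-\frac12\sum\log(1-\varrho_i^2)$ and its variance is $\sum\varrho_i^2\le2\mathcal E$. Let $f$ be the indicator of

$$\iota(u_{\le k}-x_{\le k},\,u_{>k})>\mathcal E-4\sqrt{\mathcal E}.$$

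Chebyshev's inequality gives $\mathbb Ef(x,u)\ge7/8$.

Now let $v\to\infty$. For $l\le k$, we have $u_l=O(\sqrt v)$ in probability. The selection probabilities in Algorithm 1 therefore tend to $1/N$, and the conditional law of each new residual $u_l-x'$ tends in total variation to $\mathcal N(\mu_l,v_l)$. In the limit, the residual of each particle of generation $k$ has law $\mathcal N(0,\Sigma_{\le k})$ and is independent of $u_{>k}=\xi_{>k}$.

Under independence, $\mathrm e^\iota$ has mean 1. By Markov's inequality and a union bound, some particle satisfies the condition with probability at most $N\mathrm e^{-\mathcal E+4\sqrt{\mathcal E}}+o(1)\le\frac14+o(1)$. All final paths descend from these particles. The error is thus at least $\frac58-o(1)$, uniformly over the finitely many admissible $N$. ∎

*Proof of Corollary 1, case 3.* Write $x_i=\sqrt{V_i}\,G_i$, where the $G_i$ are standard Gaussian, $\mathbb E\mathrm e^{-tV_i}=\exp(-a^\alpha(2t)^{\alpha/2})$, and all these variables are independent [2, Ch. 1]. Integration in $t$ gives $\mathbb EV_i^{-1}=\Gamma(1+2/\alpha)/(2a^2)$.

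In the proof of Lemma 2, $\phi$ is now a mixture of the densities $\phi_{S+V}$, with $V=\operatorname{diag}(V_i)_{i>k}$. Convexity, the equality in (21), and the inequalities of Hadamard and Jensen give

$$\Phi(\phi)\le\mathbb E\det(\mathrm{Id}+rV^{-1}P)^{\lambda/2}\le\prod_{i>k}\big(1+rP_{ii}\,\mathbb EV_i^{-1}\big)^{\lambda/2}.$$

Since $\xi=\sigma D_0z$, we have $\operatorname{tr}P=\sigma^2\sum_{l\le k<i}d_{i-l}^2\le\sigma^2\sum_{l\ge1}ld_l^2$. Hence (9) holds with the stated $E$ in place of $\mathcal E(\Sigma)$. The proof of Theorem 2 uses $E$ only through this inequality. ∎

## Appendix D: Proof of Lemma 3

*Kernel estimates.* Let $g(v)=\int\rho(v+t)\varphi(t)\mathrm dt$. This function vanishes for $v\le0$ and is locally bounded. For $v\ge2\ell_\varphi$, it satisfies

$$g(v)=\rho(v)+O(v^{\gamma-2}),\qquad|g^{(l)}(v)|\le C_lv^{\gamma-1-l}.$$

The asymptotics of binomial coefficients give

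$$h_k=\rho(k)+O(k^{\gamma-2}),\qquad\nabla^lh_k=O_l(k^{\gamma-1-l}),\qquad\nabla^ld_k=O_l(k^{-\gamma-1-l}).$$

Let $W'$ consist of $W$ and the $m$ preceding indices. In the convolution $h*x$, use the innovations $x_j$ with $j>-2n'$. Define

$$e_i=\int_{r>-2n'}g(i-r)\,w(\mathrm dr)-(h*x)_i,\qquad i\in W'.$$

This is the sum of a stable vector and a rounding error. The kernel of the stable part is $g(i-r)-h_{i-\lceil r\rceil}$. It vanishes for $i<\lceil r\rceil$ and is $O((1+i-\lceil r\rceil)^{\gamma-2})$ otherwise. Its Euclidean norm in $i$ is thus $O(n'^{\,\gamma-1/2-\bar\gamma})$. By (2), the stable part has size at most

$$Can'^{\,\beta-\bar\gamma}\le b_e:=CL^\beta n^{-\bar\gamma/2}. \tag{25}$$

The variable $w_j/a$ has a finite moment of some order above $p_3$, so $w_j-x_j$ has size $O(n^{-cc_1})$. Convolution with $h$ on this window amplifies sizes by at most a fixed power of $n$. We choose $c_1$ so that the rounding part of $e$ has size $O(n^{-2/p_2})$. The same two bounds hold if only the innovations on $(0,n]$ are used.

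*A basis of the block.* We use the discrete form of Alpert's construction [21]. For $\ell=1,2,4,\dots,n$, consider the vectors of $\mathbb R^n$ that are polynomials of degree less than $m$ on each dyadic interval of length $\ell$. These spaces are nested. Their successive orthogonal complements give an orthonormal basis consisting of $m$ polynomials and, for each $\ell\ge2$, at most $mn/\ell$ *detail vectors*. Each detail vector $\chi$ is supported on an interval $\mathcal I$ of length $\ell$ and annihilates the polynomials of degree less than $m$.

Use Cauchy–Schwarz when $\operatorname{dist}(r,\mathcal I)\le C\ell$, and subtract a Taylor or Newton polynomial otherwise. This gives

$$\Big|\sum_i\chi_ig(i-r)\Big|+\Big|\sum_i\chi_ih_{i-\lceil r\rceil}\Big|\le C\ell^{\gamma-1/2}\Big(1+\frac{\operatorname{dist}(r,\mathcal I)}\ell\Big)^{\gamma-1-m}.$$

Since $\alpha(\gamma-1-m)<-1$, the stable integral of either kernel, over any set, has size at most $b_\chi:=C(L\ell/n)^\beta$. Since $\beta p_1>1$,

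$$\sum_\chi b_\chi^{p_1}\le C\sum_\ell\frac n\ell\Big(\frac{L\ell}n\Big)^{\beta p_1}\le CL^{\beta p_1}. \tag{26}$$

*Part 1.* Expand $(y_1,\dots,y_n)$ in this basis. Keep the $m$ polynomial coefficients, and threshold the others as in Lemma 1 with $b=b_\chi$. This is legitimate because each $\chi$ annihilates the polynomial correction in (3). Let $\mathbf z^{\rm p}$ be the data minus the resulting estimate. Then $\|\mathbf z-\mathbf z^{\rm p}\|^2$ is the sum of the squared coefficient errors. Minkowski's inequality, Lemma 1, and (26) give

$$\big(\mathbb E\|\mathbf z-\mathbf z^{\rm p}\|^{2p_2/p_1}\big)^{p_1/p_2}\le C\Big(m+\sum_\chi b_\chi^{p_1}\Big)\le CL^{\beta p_1}.$$

*Part 2.* The contribution of the remote past is

$$f(t)=\int_{r\le-2n'}\Big(g(t-r)-\sum_{l<m}\frac{t^l}{l!}g^{(l)}(-r)\Big)w(\mathrm dr),\qquad|t|\le\tfrac32n'.$$

On $W'$, the sequence $s_i$ equals $(h*x)_i+e_i+f(i)$ plus a polynomial of degree less than $m$, because the kernels have the same $m$th differences in $i$. On any other block, the same holds with $w$ translated and with a different polynomial. That polynomial cancels in $y^\circ$, which makes all estimates uniform over the blocks. Thus, on $W$,

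$$y^\circ=h*x+e+\tilde f+z_W .$$

Here $\tilde f$ is $f$ minus the polynomial that interpolates $h*x+e+f+z$ on $W'\setminus W$.

The $l$th derivative in $t$ of the kernel of $f$ is at most $C_ln'^{\,m-l}|r|^{\gamma-1-m}$ in absolute value. Hence $\nabla^lf(i)$ has size at most $C_ln'^{\,\gamma-1+1/\alpha-l}$. The interpolating polynomial is bounded on $W$ by $Cn'^{\,m}$ times its largest value at the nodes, and its differences of order at least $m$ vanish.

Markov's inequality and a union bound now give a constant $c_3$, *independent of $q$*, with the following property. For each fixed $q$, outside an event of negligible probability, $\|e\|$ is negligible and

$$|(h*x)_i|\le n^{c_3}\quad(i\le n),\qquad|\nabla^l\tilde f(i)|\le C_qn^{c_3}n'^{\,-l}\quad(i\in W,\ 0\le l\le q). \tag{27}$$

This good event depends only on $w$ and on the $z_i$ with $i\notin W$. We work on it.

Since $d*h$ is the unit impulse,

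$$Dy^\circ=x+D(z_W+e)+v,\qquad v=d*\big(\mathbf 1_W\tilde f-\mathbf 1_{(-2n',-n']}\,(h*x)\big).$$

Let $\omega(i)=\omega_0(i/n')$, where $\omega_0$ is a fixed smooth function equal to 0 on $(-\infty,-\frac34]$ and to 1 on $[-\frac12,\infty)$. Then $v=d*(\omega\tilde f)+d*f_1$, where $f_1$ is supported in $(-2n',-n'/2]$ and is bounded by $C_qn^{c_3}$.

In the first term, let $\nabla^q$ act on $\omega\tilde f$, and use the Leibniz rule, (27), and $d\in\ell_1$. In the second, let it act on $d$. We obtain

$$|v_i|\le C_qn^{c_3}\quad(1\le i\le n),\qquad|\nabla^qv_i|\le C_qn^{c_3}n'^{\,-q}\quad(q<i\le n).$$

Summing $q$ times shows that $v=v'+v''$ on the block, where $v'$ is the polynomial of degree less than $q$ that interpolates $v_1,\dots,v_q$, and

$$|v''_i|\le C_qn^{c_3}(n/n')^q\le C_qn^{c_3-\theta q}.$$

Choose $q$ with $\theta q\ge c_3+\gamma+2$, and put $c_2=c_3+2$. Then

$$\|D_0^{-1}v''\|\le C/n,\qquad n^{-c_2}\|v'\|\le C/n .$$

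Define

$$z^*=z_W+e|_W+(0,D_0^{-1}v''),\qquad\zeta^*=\zeta+v'.$$

These definitions make sense on the whole probability space, and $u=x+Dz^*+\zeta^*$.

Condition on $w$ and on the $z_i$ with $i\notin W$. This fixes $x$ and both shifts, and it leaves the law of $(z_W,\zeta)$ unchanged. Shifting a standard Gaussian vector changes its law in total variation by at most the norm of the shift. Moreover, $\zeta$ has an independent Gaussian component of covariance $n^{2c_2}\Pi$, and $v'$ lies in the range of $\Pi$. On the good event, the conditional total-variation distance is therefore at most $\|e\|+C/n$. This proves Part 2.

*Part 3.* Let $\mathbf s=(\langle s_0,\varphi(\cdot-i)\rangle)_{1\le i\le n}$, where $s_0$ has $a=(L/n)^\beta$. The noisy version of $\mathbf s$ is determined by the observation on $(-\infty,n]$. Conversely, the observation on $[0,n-\ell_\varphi]$ is determined by it and by the noisy wavelet coefficients with $j\ge0$ whose wavelets meet that interval. By Lemma 1, those coefficients carry a total information bounded as in (18). With (6), for $\tau\le2$,

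$$J\big(L(1-\ell_\varphi/n)\tau^\kappa\big)-\text{negligible}\le I(\mathbf s,\tau)\le J(L\tau^\kappa). \tag{28}$$

Let $e^0=\mathbf s-D_0^{-1}x$. Its coefficient along a detail vector $\chi$ has size at most $C(\min(b_\chi,b_e)+n^{-2/p_2})$. Each of its $m$ polynomial coefficients has size at most $C(b_e+n^{-2/p_2})$. Parts 2 and 4 of Lemma 1, together with (26), give

$$I(e^0,\varepsilon^{-2})\le C\varepsilon^{-p_2}\big(b_e^{p_2}+b_e^{p_2-p_1}L^{\beta p_1}+n^{-1}\big).$$

This is negligible by (25) and $\varepsilon^{-1}\le L$. Apply Part 3 of Lemma 1, with $\delta=\varepsilon^2$, to $D_0^{-1}x=\mathbf s-e^0$ and to $\mathbf s=D_0^{-1}x+e^0$. Up to negligible terms, we get

$$I\big(\mathbf s,\tau(1-\varepsilon^2)\big)\le I(D_0^{-1}x,\tau)\le I\big(\mathbf s,\tau/(1-\varepsilon^2)\big).$$

Inserting (28) completes the proof. ∎

## References

[1] P. Pad, K. Alishahi, and M. Unser, "Optimized wavelet denoising for self-similar α-stable processes," *IEEE Trans. Inf. Theory*, 2017, doi:10.1109/TIT.2017.2686421.

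[2] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[3] M. Unser and P. D. Tafti, *An Introduction to Sparse Stochastic Processes*. Cambridge Univ. Press, 2014.

[4] U. S. Kamilov, P. Pad, A. Amini, and M. Unser, "MMSE estimation of sparse Lévy processes," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[5] P. Tohidi, E. Bostan, P. Pad, and M. Unser, "MMSE denoising of sparse and non-Gaussian AR(1) processes," in *Proc. IEEE ICASSP*, 2016.

[6] P. Bohra, P. del Aguila Pla, J.-F. Giovannelli, and M. Unser, "A statistical framework to investigate the optimality of signal-reconstruction methods," arXiv:2203.09920.

[7] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313.

[8] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

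[9] J. S. Liu and R. Chen, "Blind deconvolution via sequential imputations," *J. Amer. Statist. Assoc.*, vol. 90, 1995.

[10] M. K. Pitt and N. Shephard, "Filtering via simulation: Auxiliary particle filters," *J. Amer. Statist. Assoc.*, vol. 94, 1999.

[11] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[12] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statist. Sci.*, vol. 32, 2017.

[13] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887.

[14] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[15] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

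[16] A. Böttcher and B. Silbermann, "Toeplitz matrices and determinants with Fisher–Hartwig symbols," *J. Funct. Anal.*, vol. 63, 1985.

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. Amer. Math. Soc., 2005.

[18] R. Sibson, "Information radius," *Z. Wahrsch. Verw. Gebiete*, vol. 14, 1969.

[19] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[20] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[21] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.*, vol. 24, 1993.
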